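# A Short Proof That Multiserver SRPT Is Heavy-Traffic Optimal Under Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof, Scully, and Harchol-Balter proved that Shortest Remaining Processing Time (SRPT) asymptotically minimizes mean response time in the heavy-traffic M/G/$k$, provided job sizes are bounded or have a tail of upper Matuszewska index below $-2$. We give a short proof for every fixed $k$ and every fixed job size distribution with finite variance, which includes both of their cases. One sample-path inequality places a job's response time between two M/G/1 busy periods. The Cauchy–Schwarz inequality then shows that the difference between these bounds is negligible. The proof needs no coupling of two scheduling policies, no work decomposition law, and no estimate of the heavy-traffic growth rate of single-server SRPT.

## 1 Introduction

On one server, SRPT minimizes mean response time for every arrival sequence [9]. Its multiserver version, SRPT-$k$, serves the $k$ jobs of least remaining size and has no such guarantee [7]. Nevertheless, Grosof, Scully, and Harchol-Balter [3] showed that in heavy traffic, SRPT on $k$ servers of speed $1/k$ asymptotically matches SRPT on one server of speed $1$.

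Their proof, and the later one in [12], have two stages. The first bounds the gap between the two systems by $O(\log\frac1{1-\rho})$, where $\rho$ is the load. The second uses a separate heavy-traffic analysis to show that single-server mean response time grows faster than this logarithm.

> *Can one show that the gap is negligible without estimating how fast either quantity grows?*

We do this by bounding the gap in terms of the single-server response time itself. Write $\lambda$ for the arrival rate, $S$ for a job's size, and $T_k$ for steady-state response time under SRPT-$k$.

**Theorem 6.1.** *In an M/G/$k$ with $\mathbf E[S^2]<\infty$, at every load $\rho<1$,*

$$\bigl|\mathbf E[T_k]-\mathbf E[T_1]\bigr|\le 2k\Bigl(\mathbf E[S]+\sqrt{2\lambda\,\mathbf E[S^2]\,\mathbf E[T_1]}\Bigr).$$

*Moreover, for fixed $k$ and $S$,*

$$\lim_{\rho\to1}\frac{\mathbf E[T_k]}{\mathbf E[T_1]}=1.$$

Both hypotheses of the main theorem of [3] imply $\mathbf E[S^2]<\infty$ (Appendix A), so Theorem 6.1 contains that theorem. We do not assume that $S$ has a density.

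The idea is as follows. Let $\rho_{<x}$ be the load of jobs smaller than $x$. The mean response time of a job of size $x$ is a main term, which does not depend on $k$, plus an error. The error is of order $kx/(1-\rho_{<x})$, while the main term has *two* such factors in its denominator. When we average over $x$, Cauchy–Schwarz bounds the error by the square root of the main term, up to constants. It then suffices to know that $\mathbf E[T_1]\to\infty$, at any rate whatsoever.

The proof occupies Sections 5 and 6. It imports only PASTA, Little's law, and two textbook M/G/1 means.

## 2 Prior Work

### 2.1 Multiserver SRPT in Heavy Traffic

The proof in [3] follows a tagged job. It bounds the capacity lost while that job is present, called virtual work. It bounds the work found on arrival by coupling SRPT-$k$ with SRPT-1. To finish, it invokes the asymptotics of Lin, Wierman, and Zwart [8], which are the source of the Matuszewska condition.

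Scully, Grosof, and Harchol-Balter [12] found a second proof, refined in Scully's thesis [11]. It expresses the number of jobs as an integral of relevant work over all size thresholds, an identity now called WINE. It then applies a work decomposition law at each threshold, estimates the resulting integral, and proves a superlogarithmic lower bound for the single server. Hong and Scully [6] extend this method to non-Poisson arrivals.

These later results cover the more general Gittins policy, and their logarithmic gap is usually sharper than our square-root gap. Their multiserver optimality theorems assume $\mathbf E[S^2(\log S)^+]<\infty$. We have not found the finite-variance statement in the literature.

### 2.2 Ideas We Borrow

The upper bound in Lemma 5.2 is the tagged job argument of [3], with its virtual work and relevant work estimates replaced by one count over one interval. Looking back to the last time with fewer than $k$ small jobs comes from the worst-case analysis of Leonardi and Raz [7]; see also Fox and Moseley [2]. Using the jobs of *original* size at most $x$ as a reference appears in [3, Appendix A]. For $k=1$, our lower bound is part of the classical analysis of Schrage and Miller [10]. Lemma 6.3 uses a crude, single-threshold version of the relation between work and number that underlies WINE.

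To our knowledge, the new steps are the two-sided bound, which treats every $k\ge1$ alike, and the Cauchy–Schwarz comparison, which replaces the second stage of the earlier proofs.

## 3 Model

Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are positive, independent, and distributed as $S$. There are $k$ servers of speed $1/k$, so a job of size $x$ needs time $kx$ in service. Preemption and migration are free. The load is $\rho=\lambda\mathbf E[S]<1$, and *heavy traffic* means $\lambda\uparrow1/\mathbf E[S]$ with $k$ and $S$ fixed. We write

$$\rho_{\le x}=\lambda\mathbf E[S\,\mathbf 1(S\le x)],\qquad \rho_{<x}=\lambda\mathbf E[S\,\mathbf 1(S<x)],\qquad m(x)=\mathbf E[S^2\,\mathbf 1(S\le x)].$$

SRPT-$k$ orders the jobs by remaining size and serves the first $k$, or all of them if there are fewer. We break ties in favor of the earlier arrival. This loses no generality: exchanging jobs of equal remaining size does not affect the number in system, so by Little's law it does not affect mean response time.

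We use one property of this order repeatedly.

> **No overtaking.** If job $\ell$ is behind job $j$, then $\ell$ is served only when $j$ is, and at the same speed. Hence $\ell$ stays behind $j$ until $j$ departs.

As in [3], we study the system in steady state, where it empties infinitely often. Appendix B verifies this standard setup. We write $T_k(x)$ for the response time of a job of size $x$.

## 4 Background and Challenges

We need two facts about the M/G/1 [1, 5]. Suppose jobs with independent sizes distributed as $X\ge0$ arrive at Poisson rate $\lambda$, where $\lambda\mathbf E[X]<1$. Let $A(s,t)$ be the total size arriving in $[s,t]$.

- **Workload (Pollaczek–Khinchine).** The stationary workload $\sup_{s\le0}\,(A(s,0)+s)$ has mean $\dfrac{\lambda\mathbf E[X^2]}{2(1-\lambda\mathbf E[X])}$.
- **Busy period.** For real $v$, the time $\inf\{t\ge0: v+A(0,t)\le t\}$ has mean $\dfrac{\max(v,0)}{1-\lambda\mathbf E[X]}$.

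Both facts concern a server that works at full rate whenever it has work. SRPT-$k$ does not behave this way, because a few small jobs cannot occupy all of its servers. We therefore apply the two facts only to quantities defined from the arrivals, and we relate those quantities to SRPT-$k$ deterministically.

## 5 Analysis of SRPT-$k$

Tag a job $j$ of size $x$ that arrives at time $0$. By PASTA, $j$ finds the system in steady state, and the other arrivals before and after time $0$ form independent Poisson streams.

**Definition 5.1.** A *rival* is a job that arrives before $j$ with size at most $x$, or after $j$ with size less than $x$. Let $A(s,t)$ be the total size of the rivals arriving in $[s,t]$, and set

$$V=\sup_{s\le0}\,\bigl(A(s,0)+s\bigr),\qquad B(v)=\inf\{t\ge0: v+A(0,t)\le t\}.$$

Neither $V$ nor $B$ depends on $k$ or on the schedule. For $t\ge0$,

$$\sup_{s\le0}\,\bigl(A(s,t)-(t-s)\bigr)=V+A(0,t)-t. \tag{5.1}$$

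### 5.1 Sample-Path Bound

**Lemma 5.2.** *For every $k\ge1$, almost surely,*

$$B\bigl(V-(k-1)x\bigr)\le T_k(x)\le B(V+2kx).$$

*Proof. Lower bound.* Let $t$ be the time at which $j$ first enters service. Its remaining size is still $x$, so every rival present is ahead of it. Hence at most $k-1$ rivals are present, each with remaining size at most $x$. The servers do at most $t-s$ work during $[s,t]$, so for every $s\le0$,

$$A(s,t)\le (t-s)+(k-1)x.$$

By (5.1), $V-(k-1)x+A(0,t)\le t$. Thus $B(V-(k-1)x)\le t\le T_k(x)$.

*Upper bound.* Call a job *small* when its remaining size is at most $x$. Let $s\le0$ be the earliest time such that at least $k$ small jobs are present throughout $[s,0)$, allowing $s=0$. Just before $s$ there are fewer than $k$ small jobs, so no waiting job is small. A job that arrived before $s$ and is small at time $s$ must therefore have been in service just before $s$. Call these jobs *holdovers*. There are at most $k$ of them, and their total remaining size at time $s$ is at most $kx$.

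We claim that

> from time $s$ until $j$ departs, whenever $j$ is not in service, all $k$ servers are serving holdovers or rivals that arrived at or after $s$.

At such times all servers are busy: before time $0$ by the choice of $s$, and afterward because $j$ is waiting. Now consider a job $\ell\ne j$, present at some point of this period, that is of neither kind in the claim.

- If $\ell$ arrived before time $0$, it was not small at time $s$ or at its arrival, whichever is later. It gets no service during $[s,0)$, when there are $k$ small jobs. So it is behind $j$ at time $0$.
- If $\ell$ arrives after time $0$, its size is at least $x$. So it is behind $j$ on arrival.

In both cases, by no overtaking, $\ell$ is served only when $j$ is. This proves the claim.

Take any $t$ with $0\le t<T_k(x)$. During $[s,t]$, job $j$ is in service for time less than $kx$. By the claim, the rest of the interval has length at most $kx+A(s,t)$. Hence

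$$t-s<2kx+A(s,t),$$

and (5.1) gives $t<V+2kx+A(0,t)$. No such $t$ satisfies the condition defining $B(V+2kx)$, so $T_k(x)\le B(V+2kx)$. ∎

### 5.2 Response Time Bound

Define

$$w(x)=\frac{\lambda m(x)}{2(1-\rho_{\le x})(1-\rho_{<x})}.$$

**Theorem 5.3.** *For every $k\ge1$, every load $\rho<1$, and every size $x$,*

$$w(x)-\frac{(k-1)x}{1-\rho_{<x}}\le\mathbf E[T_k(x)]\le w(x)+\frac{2kx}{1-\rho_{<x}}.$$

*Proof.* The workload formula with $X=S\,\mathbf 1(S\le x)$ gives

$$\mathbf E[V]=\frac{\lambda m(x)}{2(1-\rho_{\le x})}. \tag{5.2}$$

Arrivals after time $0$ are independent of $V$. So for any constant $c$, the busy period formula with $X=S\,\mathbf 1(S<x)$ gives

$$\mathbf E[B(V+c)]=\frac{\mathbf E[\max(V+c,0)]}{1-\rho_{<x}}\ge w(x)+\frac{c}{1-\rho_{<x}},$$

with equality when $c\ge0$. Now take expectations in Lemma 5.2. ∎

## 6 Optimality of SRPT-$k$ in Heavy Traffic

**Theorem 6.1.** *In an M/G/$k$ with $\mathbf E[S^2]<\infty$, at every load $\rho<1$,*

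$$\bigl|\mathbf E[T_k]-\mathbf E[T_1]\bigr|\le 2k\Bigl(\mathbf E[S]+\sqrt{2\lambda\,\mathbf E[S^2]\,\mathbf E[T_1]}\Bigr). \tag{6.1}$$

*Moreover, for fixed $k$ and $S$, $\ \mathbf E[T_k]/\mathbf E[T_1]\to1$ as $\rho\to1$.*

We use two lemmas. The first controls the average of the error terms in Theorem 5.3.

**Lemma 6.2.** *If $\mathbf E[S^2]<\infty$, then*

$$D:=\mathbf E\Bigl[\frac{S}{1-\rho_{<S}}\Bigr]\le\mathbf E[S]+\sqrt{2\lambda\,\mathbf E[S^2]\,\mathbf E[T_1]}.$$

*Proof.* Let $y(x)=\rho_{<x}/(1-\rho_{<x})$, so that $D=\mathbf E[S]+\mathbf E[S\,y(S)]$. A second moment is at least the square of the mean, so $\lambda^2m(x)\ge\rho_{\le x}^2\ge\rho_{<x}^2$. Also $1-\rho_{\le x}\le1-\rho_{<x}$. These inequalities and Theorem 5.3 with $k=1$ give

$$y(x)^2\le2\lambda\,w(x)\le2\lambda\,\mathbf E[T_1(x)].$$

By Cauchy–Schwarz,

$$\mathbf E[S\,y(S)]\le\sqrt{\mathbf E[S^2]\,\mathbf E[y(S)^2]}\le\sqrt{2\lambda\,\mathbf E[S^2]\,\mathbf E[T_1]}.\qquad∎$$

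**Lemma 6.3.** *If $\mathbf E[S^2]<\infty$, then $\mathbf E[T_1]\to\infty$ as $\rho\to1$.*

*Proof.* Fix $x>0$, and let $N$ be the number of jobs present under SRPT-1 just before time $0$. For every $s\le0$, the jobs of original size at most $x$ have at least $A(s,0)+s$ unfinished work. Each holds at most $x$ of it, so $xN\ge V$. Little's law and (5.2) give

$$\mathbf E[T_1]=\frac{\mathbf E[N]}{\lambda}\ge\frac{m(x)}{2x(1-\rho_{\le x})}\ge\frac{m(x)}{2x(1-\rho)+2\lambda\,\mathbf E[S^2\,\mathbf 1(S>x)]},$$

where we used $1-\rho_{\le x}=1-\rho+\lambda\mathbf E[S\,\mathbf 1(S>x)]$. Take $x=(1-\rho)^{-1/2}$. As $\rho\to1$, the last numerator tends to $\mathbf E[S^2]>0$ and the last denominator tends to $0$. ∎

*Proof of Theorem 6.1.* Both $\mathbf E[w(S)]$ and $D$ are finite, since $\mathbf E[S^2]<\infty$ and $\rho<1$. Averaging Theorem 5.3 over sizes, once for $k$ servers and once for one server, gives

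$$-(k-1)D\le\mathbf E[T_k]-\mathbf E[w(S)]\le2kD,\qquad 0\le\mathbf E[T_1]-\mathbf E[w(S)]\le2D.$$

Hence $|\mathbf E[T_k]-\mathbf E[T_1]|\le2kD$, and Lemma 6.2 yields (6.1). Now divide (6.1) by $\mathbf E[T_1]$. Because $\lambda<1/\mathbf E[S]$, the right side tends to $0$ by Lemma 6.3. ∎

The proof so far has not used the optimality of single-server SRPT. That fact is needed only to compare SRPT-$k$ with other policies.

**Corollary 6.4.** *Fix $k$ and $S$ with $\mathbf E[S^2]<\infty$. For any $k$-server policy $P$, with response time $T^P$,*

$$\limsup_{\rho\to1}\frac{\mathbf E[T_k]}{\mathbf E[T^P]}\le1.$$

*Proof.* A server of speed $1$ can reproduce $P$ by dividing its capacity among the jobs that $P$ serves. SRPT minimizes mean response time among single-server schedules [9], so $\mathbf E[T^P]\ge\mathbf E[T_1]$. Apply Theorem 6.1. ∎

## 7 Conclusion

For job sizes with finite variance, the heavy-traffic optimality of SRPT-$k$ follows from two observations.

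- A job's response time lies between two busy periods that are built from the arrivals alone and whose starting amounts of work differ by $(3k-1)x$.
- On average, the resulting error is at most of the order of the square root of the single-server mean response time, which diverges.

The argument does not decide what happens when the variance is infinite. Nor does it give optimality at any fixed load, where SRPT-$k$ can in fact be improved upon for $k\ge2$ [4].

## A Matuszewska Index

We check that the hypotheses of [3] imply $\mathbf E[S^2]<\infty$. This is clear for bounded $S$. Otherwise, let $\bar F(x)=\mathbf P\{S>x\}$. If $\bar F$ has upper Matuszewska index below $-2$, then by definition there are $\alpha<-2$ and $C$ such that, for all $\gamma>1$,

$$\limsup_{x\to\infty}\frac{\bar F(\gamma x)}{\bar F(x)}\le C\gamma^\alpha.$$

Choose $\gamma$ with $C\gamma^\alpha<\gamma^{-2}/2$. Then $\bar F(\gamma x)\le\gamma^{-2}\bar F(x)/2$ for all $x$ beyond some $x_0>0$. The integral of $x\bar F(x)$ over $[\gamma^nx_0,\gamma^{n+1}x_0]$ therefore at least halves each time $n$ increases by one. Hence $\mathbf E[S^2]=2\int_0^\infty x\bar F(x)\,dx<\infty$.

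The converse fails. A tail $\bar F(x)\sim(x\log x)^{-2}$ has finite variance, but its index is $-2$ and $\mathbf E[S^2(\log S)^+]=\infty$.

## B Steady State

Stability for $\rho<1$ is taken as part of the model in [3]. For completeness, here is a proof.

Choose $b$ with $\lambda\mathbf E[S+k(S-b)^+]<1$. Let $Z$ be the sum of $r+k(r-b)^+$ over the remaining sizes $r$ of the jobs present. Arrivals increase $Z$ at mean rate less than $1$. Service decreases $Z$ at rate at least $1$, except in states with fewer than $k$ jobs, all of remaining size at most $b$. So this set of states is reached in mean time at most a constant times $Z$.

From any state in the set, the system empties within time $kb$ if no job arrives, which has probability $e^{-\lambda kb}$. Each such attempt ends with bounded mean $Z$. The empty state therefore recurs in finite mean time, and the system is regenerative.
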